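\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}

\newcommand{\IM}{\operatorname{im}}
\newcommand{\Rank}{\operatorname{rank}}
\newcommand{\SPAN}{\operatorname{span}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\JJ}{\mathsf{J}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\T}{\mathrm{T}}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\begin{document}

\title{Minimal-Order Moment Matching for Linear Switched Systems by Layered Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment matching replaces a linear switched system (LSS) by one that has the same Markov parameters on a selected set of indices. For a class of selections which we call layered, we determine the least order of such an LSS and compute an LSS of this order in polynomial time. The class covers matching of all moments up to a given order, exact input-output equivalence along one sequence of modes, exact equivalence under a bound on the number of switches and, for LSSs with two modes, exact equivalence along any set of mode sequences. Dwell times are arbitrary throughout. In the first two cases the minimum is attained by a projection, with no rank condition. By contrast, for multivariable LSSs with three modes and a certain fixed pair of mode sequences, deciding whether a given order is attainable is complete for the existential theory of the reals. For arbitrary nice selections, we remove the rank condition from the two-sided moment matching theorem, with an explicit order which need not be minimal.
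\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} linear switched system (LSS) consists of finitely many linear systems, called modes, which act on one state space. An external signal decides which mode is active, and the state does not jump when the mode changes. See \cite{SunGe} for the general theory.

Moment matching reduces the number of state variables of an LSS while keeping some of its Markov parameters, the Taylor coefficients of its response with respect to the dwell times. Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth \cite{BPWL} showed how to do this by projection. Their models preserve the parameters up to a given order, or those indexed by so-called nice selections. They can also reproduce the output exactly along a given sequence of modes. The two-sided theorems of \cite{BPWL} require three ranks to coincide, and the orders obtained there can be arbitrarily far from the smallest possible. Minimization under restricted switching is proposed in the conclusion of \cite{BPWL} as a subject for further work.

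\textbf{Contribution of the paper}
We introduce \emph{layered selections} of Markov parameters. For every LSS and every layered selection, Theorem~\ref{thm:main} gives the exact minimal order among \emph{all} LSSs that match the selected parameters. No rank, genericity or stability assumption is made. For rational data, a minimal model is computed in time polynomial in the size of the LSS and of the tables that describe the selection. This solves the minimization problem for each of the following requirements:
\begin{enumerate}
\item matching all Markov parameters up to order $N$;
\item reproducing the output along one mode sequence, in which modes may repeat;
\item reproducing the output for all signals with at most a given number of switches;
\item reproducing the output along an arbitrary set of mode sequences, if the LSS has two modes.
\end{enumerate}
In 2)--4) the outputs must agree for all inputs and all dwell times. In 1) and 2) the minimal model can be taken to be a projection of the original (Theorem~\ref{thm:proj}). In 3) every projection can fail to be minimal.

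Items 2) and 4) are sharp in the following sense. With \emph{two} fixed sequences and \emph{three} modes, and with arbitrarily many inputs and outputs, the problem is complete for the existential theory of the reals, and hence NP-hard. The same holds for nice selections (Theorem~\ref{thm:hard}). For arbitrary nice selections we show that two-sided matching is nevertheless always possible, with an explicit order that equals the order in \cite{BPWL} whenever the rank condition used there holds (Theorem~\ref{thm:twosided}).

\textbf{Motivation}
The cost of verification and of controller synthesis for hybrid systems grows quickly with the number of continuous states. Many plants follow a known schedule, or switch only a few times in one run, while the switching instants are not known beforehand. The minimal order tells how many states such knowledge saves without any loss of accuracy.

\textbf{Related work}
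The method of \cite{BPWL} has counterparts for discrete-time constrained switching \cite{BPWL2} and for bilinear systems \cite{PWL}. These do not determine the minimal order. For a regular set of mode sequences, Petreczky \cite{P11} obtains a realization whose order is within a factor of the minimum, the factor depending on the set. Hossain and Trenn \cite{HT} reduce a switched system with one known mode sequence, using the subspaces that appear in Theorem~\ref{thm:schedule} for that case. Their models have state jumps, and their matrices and dimension depend on the position in the sequence, so they are not LSSs in the present sense. Minimality in their class for almost all dwell times is conjectured in \cite{Hossain}. That is a different question, and we do not address it.

For truncation at order $N$, minimal partial realizations are classical for linear systems \cite{Tether}. For a single noncommutative series they were constructed by Hespel and Jacob \cite{Hespel,HJ}, and for LSSs they are obtained in \cite{PvS} under a rank condition. The noncommutative constructions use Hankel matrices of size exponential in $N$. In item 1), what we add is the projection and the polynomial running time.

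Our lower bound is the usual one for minimal rank completions of triangular partial matrices \cite{Woerdeman,CJRW}, and for chain selections our formula is Woerdeman's formula for that minimal rank. The additional point is that, for layered selections, a completion with no Hankel structure can be converted into an LSS of the same order. Finding a smallest weighted automaton consistent with a finite sample is known to be equivalent, over the rationals, to the existential theory of that field \cite{KMW}. In our hardness result the mode words are fixed, and only the LSS and the order vary.

\textbf{Outline}
Sections~\ref{sec:prelim}--\ref{sec:markov} contain the notation and the problem. Section~\ref{sec:layered} proves the main theorem and gives the algorithm. Section~\ref{sec:switch} applies it to constrained switching, and Section~\ref{sec:beyond} treats selections that are not layered. Examples follow in Section~\ref{sec:examples}. The hardness proof is in the Appendix.

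\section{Preliminaries: notation and conventions}
\label{sec:prelim}

Let $\mathbb{N}=\{0,1,\dots\}$ and $Q=\{1,\dots,D\}$. We write $Q^*$ for the set of words over $Q$, $Q^+$ for the nonempty words, and $Q^{\le N}$ for the words of length at most $N$. Juxtaposition of words, or of sets of words, means concatenation. For square matrices $A_q$ and $w=q_1\cdots q_k$, put $A_w=A_{q_k}\cdots A_{q_1}$. The empty word $\varepsilon$ gives the identity.

For subspaces $X,Y$ of $\RR^n$, put
\[
[X:Y]=\dim(X+Y)-\dim Y .
\]
A \emph{basis of $X$ modulo $Y$} is a list of $[X:Y]$ vectors of $X$ which, together with $Y$, span $X+Y$. Spaces of dimension zero and empty matrices are allowed. Statements about running time refer to rational data and count bit operations. The class $\exists\RR$ consists of the decision problems that reduce in polynomial time to the existential theory of the reals. It contains NP \cite{SS}.

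\section{Linear switched systems and constrained switching}

\begin{Definition}[LSS]
An LSS $\Sigma$ of order $n$ is a system
\[
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)=x_0,\qquad y(t)=C_{\sigma(t)}x(t),
\]
with $A_q\in\RR^{n\times n}$, $B_q\in\RR^{n\times m}$, $C_q\in\RR^{p\times n}$ for $q\in Q$. The input $u$ is locally integrable, the state $x$ is absolutely continuous, and the switching signal $\sigma$ is piecewise constant and left-continuous with values in $Q$.
\end{Definition}

The symbol $\bar\Sigma$ always denotes a second LSS with the same $Q$, $m$ and $p$, and all objects attached to it carry a bar. We call $\bar\Sigma$ a \emph{projection} of $\Sigma$ if there are $V\in\RR^{n\times r}$ and $W\in\RR^{r\times n}$ with
\begin{equation}\label{eq:proj}
WV=I_r,\qquad \bar A_q=WA_qV,\qquad \bar B_q=WB_q,\qquad \bar C_q=C_qV,\qquad \bar x_0=Wx_0 .
\end{equation}

A switching signal \emph{follows} the mode sequence $\upsilon=q_1\cdots q_k\in Q^+$ on $[0,t]$ if it takes the values $q_1,\dots,q_k$ on consecutive intervals of lengths $t_1,\dots,t_k>0$ which partition $[0,t]$.

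\begin{Definition}[$\Upsilon$-equivalence]
Let $\Upsilon\subseteq Q^+$. The LSSs $\Sigma$ and $\bar\Sigma$ are \emph{$\Upsilon$-equivalent} if their outputs agree on $[0,t]$ for every $t>0$, every input, and every switching signal that follows an element of $\Upsilon$ on $[0,t]$.
\end{Definition}

For $\Upsilon=\{\upsilon\}$ this is the conclusion of \cite[Theorem~9]{BPWL}.

\section{Background on Markov parameters and partial realizations}
\label{sec:markov}

Let $\JJ=\{0\}\cup(Q\times\{1,\dots,m\})$ and $\II=Q\times\{1,\dots,p\}$. We treat $\JJ$, $Q$ and $\II$ as disjoint alphabets. The letter $0\in\JJ$ indexes the initial state $x_0$. For $(q,j)\in\JJ$ let $x_{(q,j)}$ be the $j$th column of $B_q$, and for $(q,i)\in\II$ let $c_{(q,i)}$ be the $i$th row of $C_q$.

A \emph{column index} is a word $b=\mathsf{j}w\in\JJ Q^*$, and a \emph{row index} is a word $a=v\mathsf{i}\in Q^*\II$. Put
\[
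x_b=A_wx_{\mathsf j},\qquad c_a=c_{\mathsf i}A_v,\qquad M(ba)=c_ax_b .
\]
The number $M(ba)$ depends only on the word $ba$. These numbers are the scalar \emph{Markov parameters} of $\Sigma$. For a set $\beta$ of column indices and a set $\alpha$ of row indices, define
\[
\sR_\beta=\SPAN\{x_b\mid b\in\beta\},\qquad \sO_\alpha=\bigcap_{a\in\alpha}\ker c_a,\qquad H(\alpha,\beta)=\big(M(ba)\big)_{a\in\alpha,\,b\in\beta}.
\]
Then $\Rank H(\alpha,\beta)=[\sR_\beta:\sO_\alpha]$.

\begin{Definition}[Partial realization]
A \emph{selection} is a set $L\subseteq\JJ Q^*\II$. We call $\bar\Sigma$ an \emph{$L$-partial realization} of $\Sigma$ if $\bar M=M$ on $L$. The least order of an $L$-partial realization is denoted by $\nu(\Sigma,L)$.
\end{Definition}

\begin{Problem}\label{prob}
Given $\Sigma$ and $L$, find $\nu(\Sigma,L)$ and an $L$-partial realization of this order.
\end{Problem}

Following \cite{BPWL}, a set $\beta$ of column indices is a \emph{nice column selection} if $bq\in\beta$ with $q\in Q$ implies $b\in\beta$. A set $\alpha$ of row indices is a \emph{nice row selection} if $qa\in\alpha$ implies $a\in\alpha$. The $N$-, $\beta$-, $\alpha$- and $(\alpha,\beta)$-partial realizations of \cite{BPWL} correspond to $L=\JJ Q^{\le N}\II$, $\beta\II$, $\JJ\alpha$ and $\beta\alpha$.

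Constrained switching is also an instance of Problem~\ref{prob}. Let $\pi$ be the map on words that erases the letter $0$, keeps the letters of $Q$, and replaces $(q,j)\in\JJ$ and $(q,i)\in\II$ by $q$. Put
\[
\mathcal L_\Upsilon=\bigcup_{q_1\cdots q_k\in\Upsilon}q_1^*\cdots q_k^*,\qquad
L_\Upsilon=\{z\in\JJ Q^*\II\mid \pi(z)\in\mathcal L_\Upsilon\}.
\]
The next lemma is essentially known \cite{P11,BPWL}. We include the proof because both implications are needed.

\begin{Lemma}\label{lem:io}
$\bar\Sigma$ is $\Upsilon$-equivalent to $\Sigma$ if and only if it is an $L_\Upsilon$-partial realization of $\Sigma$.
\end{Lemma}

\begin{proof}
It suffices to treat $\Upsilon=\{q_1\cdots q_k\}$. With $\tau_i=t_1+\dots+t_i$,
\[
y(\tau_i)=C_{q_i}e^{A_{q_i}t_i}\cdots e^{A_{q_1}t_1}x_0+\sum_{l=1}^i\int_0^{t_l}C_{q_i}e^{A_{q_i}t_i}\cdots e^{A_{q_{l+1}}t_{l+1}}e^{A_{q_l}\theta}B_{q_l}u(\tau_l-\theta)\,d\theta .
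\]
The dwell times are arbitrary and $y$ is continuous at $0$. So equivalence means that these expressions agree for $\Sigma$ and $\bar\Sigma$, for all $i\le k$, all dwell times and all $u$. This holds if and only if the first terms agree and the kernels of the integrals agree, for all positive arguments. These functions are entire. Up to factorials, their Taylor coefficients are
\begin{equation}\label{eq:taylor}
C_{q_i}A_{q_i}^{h_i}\cdots A_{q_1}^{h_1}x_0,\qquad C_{q_i}A_{q_i}^{h_i}\cdots A_{q_l}^{h_l}B_{q_l}\qquad(1\le l\le i\le k,\ h_1,\dots,h_i\in\mathbb N).
\end{equation}
The entries of \eqref{eq:taylor} are exactly the Markov parameters indexed by $L_\Upsilon$.
\end{proof}

\section{Model reduction by layered selections}
\label{sec:layered}

In this section we solve Problem~\ref{prob} for selections whose part of the Hankel matrix is a staircase with block diagonal steps.

Let $P$ be a finite set, partitioned into nonempty \emph{layers} $P_1,\dots,P_k$. Write $s\preceq t$ if $s=t$ or if $s$ lies in an earlier layer than $t$. Thus distinct elements of one layer are incomparable.

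\begin{Definition}[Layered selection]\label{def:layered}
A selection $L$ is \emph{layered} if there is such a set $P$, and a label $\ell(\cdot)\in P$ for every column index and every row index, with the following properties.
\begin{itemize}
\item[(L1)] $ba\in L$ if and only if $\ell(b)\preceq\ell(a)$.
\item[(L2)] For each $q\in Q$ there are maps $\delta_q,\gamma_q:P\to P$ with $\ell(bq)=\delta_q(\ell(b))$ and $\ell(qa)=\gamma_q(\ell(a))$.
\item[(L3)] Each $\delta_q$ preserves $\preceq$, and its image is totally ordered.
\end{itemize}
If every layer has one element, $L$ is a \emph{chain selection}.
\end{Definition}

A layered selection, finite or not, is described by its layers, the tables of $\delta_q$ and $\gamma_q$, and the labels of the letters of $\JJ$ and $\II$. For $s\in P$ and $0\le i\le k$, put
\begin{align*}
\beta_s&=\{b\mid\ell(b)\preceq s\}, & \beta^i&=\{b\mid\ell(b)\in P_1\cup\dots\cup P_i\},\\
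\alpha_s&=\{a\mid s\preceq\ell(a)\}, & \alpha^i&=\{a\mid\ell(a)\in P_{i+1}\cup\dots\cup P_k\}.
\end{align*}
Let $\sR_s,\sR^i,\sO_s,\sO^i$ be the corresponding subspaces. Then $\sR^0=\{0\}$, $\sO^k=\RR^n$, and
\begin{equation}\label{eq:incl}
\sR^{i-1}\subseteq\sR_s\subseteq\sR^i,\qquad \sO^{i-1}\subseteq\sO_s\subseteq\sO^i\qquad(s\in P_i).
\end{equation}

\begin{Theorem}[Moment matching of minimal order]\label{thm:main}
For every LSS $\Sigma$ and every layered selection $L$,
\begin{equation}\label{eq:main}
\nu(\Sigma,L)=\sum_{i=1}^k d_i,\qquad
d_i=\max_{s\in P_i}\Big([\sR_s:\sR^{i-1}+\sO_s]+[\sR^i:\sR_s+\sO^i]\Big).
\end{equation}
\end{Theorem}

The proof rests on three lemmas. The first gives the lower bound.

\begin{Lemma}\label{lem:lower}
Let $\bar\Sigma$ be an $L$-partial realization of $\Sigma$. If $\beta'\subseteq\beta$ and $\beta\alpha\subseteq L$, then
\[
[\sR_\beta:\sR_{\beta'}+\sO_\alpha]\le\dim\bar\sR_\beta-\dim\bar\sR_{\beta'} .
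\]
\end{Lemma}

\begin{proof}
The left side equals $\Rank H(\alpha,\beta)-\Rank H(\alpha,\beta')$. Both matrices are the same for $\Sigma$ and $\bar\Sigma$. Hence the left side equals $[\bar\sR_\beta:\bar\sR_{\beta'}+\bar\sO_\alpha]$, which is at most $[\bar\sR_\beta:\bar\sR_{\beta'}]$.
\end{proof}

The second lemma factors the selected entries of the Hankel matrix through a space of the claimed dimension. It ignores the Hankel structure of the other entries.

\begin{Lemma}[Factorization]\label{lem:factor}
Let $L$ be layered and $r=d_1+\dots+d_k$. There are matrices $\Psi_s\in\RR^{n\times r}$ and linear maps $\Phi_s:\sR_s\to\RR^r$, $s\in P$, such that the vectors $\xi_b=\Phi_{\ell(b)}x_b$ and $\eta_a=c_a\Psi_{\ell(a)}$ satisfy
\begin{equation}\label{eq:factor}
\eta_a\xi_b=M(ba)\quad\text{whenever } ba\in L .
\end{equation}
\end{Lemma}

\begin{proof}
Fix $i$. For $s\in P_i$, form $U_s\in\RR^{n\times d_i}$ from a basis of $\sR_s$ modulo $\sR^{i-1}+\sO_s$, a basis of $\sR^i$ modulo $\sR_s+\sO^i$, and zero columns if necessary. By \eqref{eq:incl}, each $U_s$ induces a surjection
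\[
\RR^{d_i}\to(\sR^i+\sO^i)/(\sR^{i-1}+\sO^i).
\]
Two linear surjections between the same finite-dimensional spaces differ by an automorphism of the domain. Let $V^i$ be one of the matrices $U_s$. For each $s\in P_i$ there is then an invertible $T_s$ with
\[
U_sT_s-V^i=F_s+F_s',\qquad \IM F_s\subseteq\sR^{i-1},\qquad \IM F'_s\subseteq\sO^i .
\]
Put $V_s=U_sT_s-F_s$. Since $\IM V_s+\sR^{i-1}=\IM U_s+\sR^{i-1}$, we have
\begin{equation}\label{eq:three}
\sR_s\subseteq\IM V_s+\sR^{i-1}+\sO_s,\qquad
\sR^i\subseteq\IM V^i+\sR^{i-1}+\sO^i,\qquad
\IM(V_s-V^i)\subseteq\sO^i .
\end{equation}

Split $\RR^r$ into blocks of sizes $d_1,\dots,d_k$, and put
\[
\Psi_s=\begin{bmatrix}V^1&\cdots&V^{i-1}&V_s&0&\cdots&0\end{bmatrix}\qquad(s\in P_i).
\]
By induction, the second inclusion in \eqref{eq:three} gives $\sR^{i-1}\subseteq\IM V^1+\dots+\IM V^{i-1}+\sO^{i-1}$. With the first inclusion and \eqref{eq:incl}, this yields $\sR_s\subseteq\IM\Psi_s+\sO_s$. We can therefore choose a linear $\Phi_s$, with values supported on the first $i$ blocks, such that $\Psi_s\Phi_sx-x\in\sO_s$ for all $x\in\sR_s$.

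If $t$ lies in a later layer than $s$, then $(\Psi_t-\Psi_s)\Phi_sx\in\IM(V^i-V_s)\subseteq\sO^i$, and $\sO_s\subseteq\sO^i\subseteq\sO_t$. Hence
\[
\Psi_t\Phi_sx-x\in\sO_t\qquad(s\preceq t,\ x\in\sR_s).
\]
For $ba\in L$, take $s=\ell(b)$, $t=\ell(a)$ and $x=x_b$. Since $c_a$ vanishes on $\sO_t$, we obtain \eqref{eq:factor}.
\end{proof}

The third lemma shows that imposing the dynamics costs no further states. This is where (L3) is used.

\begin{Lemma}[From a factorization to an LSS]\label{lem:lift}
Let $L$ be layered, and let $\xi_b\in\RR^r$ and $\eta_a\in\RR^{1\times r}$ be any vectors that satisfy \eqref{eq:factor}. Then $\Sigma$ has an $L$-partial realization of order $r$.
\end{Lemma}

\begin{proof}
Fix $q\in Q$. As $t$ runs through the totally ordered set $\delta_q(P)$, the spaces
\[
Z_{q,t}=\SPAN\{\xi_g\mid g\in\JJ Q^*,\ \ell(gq)\preceq t\}
\]
increase. By extending bases successively, choose a set $\Lambda_q$ of column indices such that, for every $t\in\delta_q(P)$, the vectors $\xi_g$ with $g\in\Lambda_q$ and $\ell(gq)\preceq t$ form a basis of $Z_{q,t}$. The vectors $\xi_g$, $g\in\Lambda_q$, are independent, so we can choose $\bar\Sigma$ with
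\begin{equation}\label{eq:model}
\bar A_q\xi_g=\xi_{gq}\quad(g\in\Lambda_q),\qquad \bar x_{\mathsf j}=\xi_{\mathsf j}\quad(\mathsf j\in\JJ),\qquad \bar c_{\mathsf i}=\eta_{\mathsf i}\quad(\mathsf i\in\II).
\end{equation}
We prove by induction on the length of $b$ that
\begin{itemize}
\item[(a)] $\bar x_b\in\SPAN\{\xi_g\mid\ell(g)\preceq\ell(b)\}$;
\item[(b)] $\eta_a\bar x_b=M(ba)$ for every row index $a$ with $ba\in L$.
\end{itemize}
Both hold for $b\in\JJ$. Suppose that they hold for $b$, and let $q\in Q$. Since $\delta_q$ preserves the order, (a) gives $\bar x_b\in Z_{q,\ell(bq)}$. So
\[
\bar x_b=\sum_g\lambda_g\xi_g,\qquad \bar x_{bq}=\bar A_q\bar x_b=\sum_g\lambda_g\xi_{gq},
\]
where $g$ runs over the elements of $\Lambda_q$ with $\ell(gq)\preceq\ell(bq)$. This proves (a) for $bq$. If $bqa\in L$, then (L1) shows that $gqa\in L$ for each such $g$. Applying \eqref{eq:factor} to the two splittings $(gq)a$ and $g(qa)$, and then (b) for $b$, we get
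\[
\eta_a\bar x_{bq}=\sum_g\lambda_gM(gqa)=\sum_g\lambda_g\eta_{qa}\xi_g=\eta_{qa}\bar x_b=M(bqa).
\]
This proves (b) for $bq$. Finally, (b) with $a\in\II$ says that $\bar M=M$ on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:factor} and~\ref{lem:lift} give $\nu(\Sigma,L)\le\sum_id_i$. Conversely, let $\bar\Sigma$ be any $L$-partial realization and let $s\in P_i$. By (L1), $\beta_s\alpha_s\subseteq L$ and $\beta^i\alpha^i\subseteq L$. Apply Lemma~\ref{lem:lower} with $(\beta',\beta,\alpha)$ equal to $(\beta^{i-1},\beta_s,\alpha_s)$ and to $(\beta_s,\beta^i,\alpha^i)$. Adding the two inequalities and maximizing over $s$ gives $d_i\le\dim\bar\sR^i-\dim\bar\sR^{i-1}$. Hence $\sum_id_i\le\dim\bar\sR^k$, which is at most the order of $\bar\Sigma$.
\end{proof}

For chain selections the minimal model can be given the same form as the models of \cite{BPWL}. We identify $P$ with $\{1,\dots,k\}$ and put $\sR_0=\{0\}$.

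\begin{Theorem}[Minimal order by projection]\label{thm:proj}
Let $L$ be a chain selection. Every LSS $\Sigma$ has a projection which is an $L$-partial realization of order
\[
\nu(\Sigma,L)=\sum_{i=1}^k[\sR_i:\sR_{i-1}+\sO_i].
\]
\end{Theorem}

\begin{proof}
The formula is \eqref{eq:main}, because $\sR^i=\sR_i$. The spaces $\sE_i=\sR_i\cap\sO_i$ increase with $i$. Choose subspaces $K_i\subseteq\sE_i$, $X_i$ and $K_{k+1}$ with
\[
\sR_{i-1}+\sE_i=\sR_{i-1}\oplus K_i,\qquad \sR_i=\sR_{i-1}\oplus K_i\oplus X_i,\qquad \RR^n=\sR_k\oplus K_{k+1}.
\]
Since $\sR_i\cap(\sR_{i-1}+\sO_i)=\sR_{i-1}+\sE_i$, we have $\dim X_i=d_i$. Let the columns of $V$ be a basis of $\bigoplus_iX_i$, and let $W$ be the left inverse of $V$ with kernel $\bigoplus_iK_i$. Then
\begin{equation}\label{eq:defect}
(I-VW)\sR_i=K_1\oplus\dots\oplus K_i\subseteq\sE_i .
\end{equation}

Define $\bar\Sigma$ by \eqref{eq:proj}. We claim that $V\bar x_b-x_b\in\sE_{\ell(b)}$ for all $b$. For $b\in\JJ$ this follows from \eqref{eq:defect}. Assume it for $b$, and put $i=\ell(b)$ and $i'=\ell(bq)$. As $\delta_q$ preserves the order, $A_q\sR_i\subseteq\sR_{i'}$. If $a\in\alpha_{i'}$, then $bqa\in L$, so $qa\in\alpha_i$. Hence $A_q\sO_i\subseteq\sO_{i'}$. It follows that
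\[
z:=A_qV\bar x_b\in x_{bq}+\sE_{i'}\subseteq\sR_{i'} .
\]
By \eqref{eq:defect}, $V\bar x_{bq}=VWz\in z+\sE_{i'}$, which proves the claim. If $b\mathsf i\in L$ with $\mathsf i\in\II$, then $c_{\mathsf i}$ vanishes on $\sE_{\ell(b)}$, so $\bar c_{\mathsf i}\bar x_b=c_{\mathsf i}V\bar x_b=c_{\mathsf i}x_b$.
\end{proof}

The proofs refer to infinitely many indices, but only a few are needed in a computation. Algorithm~\ref{alg} finds them by the usual search for a basis, as in \cite{Tzeng}.

\begin{algorithm}[h]
\caption{Minimal partial realization for a layered selection\newline
\textbf{Inputs:} an LSS $\Sigma$ and the tables of a layered selection $L$.\newline
\textbf{Output:} an $L$-partial realization $\bar\Sigma$ of order $\nu(\Sigma,L)$.}
\label{alg}
\begin{algorithmic}[1]
\STATE Put the letters of $\JJ$ in a queue. While it is nonempty, remove its first element $b$. If $x_b$ is not in the span of the vectors $x_g$ with $g$ already kept and $\ell(g)=\ell(b)$, keep $b$ and append all $bq$, $q\in Q$, to the queue.
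\STATE Do the same for row indices, starting from $\II$ and passing from $a$ to $qa$.
\STATE Compute $\sR_s,\sR^i,\sO_s,\sO^i$ from the kept indices.
\STATE Compute $\Psi_s$ and $\Phi_s$ as in Lemma~\ref{lem:factor}.
\STATE Choose the sets $\Lambda_q$ of Lemma~\ref{lem:lift} among the kept column indices.
\RETURN an LSS $\bar\Sigma$ that satisfies \eqref{eq:model}.
\end{algorithmic}
\end{algorithm}

\begin{Corollary}[Correctness and complexity]\label{cor:alg}
Algorithm~\ref{alg} solves Problem~\ref{prob} for layered selections. Its running time is polynomial in $|P|$ and in the size of $\Sigma$. The projection of Theorem~\ref{thm:proj} can also be computed in polynomial time.
\end{Corollary}

\begin{proof}
Step~1 keeps at most $n|P|$ indices. They form a nice selection, so each has length at most $n|P|$, and the kept vectors have polynomial bit size. By (L2) and induction on the length, every $x_b$ is a linear combination of kept vectors with label $\ell(b)$. The same holds for rows, so Step~3 is correct. For a fixed label, $\xi_b$ depends linearly on $x_b$ and $\ell(bq)$ is constant. The kept indices therefore suffice to span each $Z_{q,t}$, which justifies Step~5.

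Steps~3--6 consist of a fixed number of rounds, each made of polynomially many Gaussian eliminations and matrix operations on the results of earlier rounds. In particular, $V^i$ and $V_s$ are computed for each layer directly from the spaces of Step~3. The same is true of $K_i$ and $X_i$ in Theorem~\ref{thm:proj}. All bit sizes thus remain polynomial.
\end{proof}

Our first application sharpens \cite[Theorems~2--4]{BPWL}. Write $H_{i,j}=H(Q^{\le i}\II,\JJ Q^{\le j})$ for $i,j\in\mathbb N$.

\begin{Corollary}[Minimal $N$-partial realizations]\label{cor:N}
For every $\Sigma$ and $N\in\mathbb N$, the least order of an $N$-partial realization is
\[
\sum_{i+j=N}\Rank H_{i,j}-\sum_{i+j=N-1}\Rank H_{i,j}.
\]
It is attained by a projection, computable in time polynomial in $N$ and in the size of $\Sigma$.
\end{Corollary}

\begin{proof}
Take the chain $P=\{-1,0,\dots,N+1\}$ with $\ell(\mathsf jw)=\min(|w|,N+1)$ and $\ell(v\mathsf i)=\max(N-|v|,-1)$. Put $\delta_q(s)=\min(s+1,N+1)$ and $\gamma_q(s)=\max(s-1,-1)$. Then (L1)--(L3) hold for $L=\JJ Q^{\le N}\II$. The labels $-1$ and $N+1$ contribute nothing to the order. A label $j\in\{0,\dots,N\}$ contributes $\Rank H_{N-j,j}-\Rank H_{N-j,j-1}$, where the last term is absent for $j=0$.
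\end{proof}

\section{Model reduction for constrained switching}
\label{sec:switch}

We now describe a family of switching constraints whose selections are layered.

\begin{Definition}[Schedule]
A \emph{schedule} is a list $(\mathcal G_1,\dots,\mathcal G_k)$, where each $\mathcal G_i$ is a nonempty family of pairwise disjoint nonempty subsets of $Q$, called groups. Its mode sequences are the nonempty words that lie in $\Gamma_1^*\cdots\Gamma_k^*$ for some $\Gamma_1\in\mathcal G_1,\dots,\Gamma_k\in\mathcal G_k$.
\end{Definition}

At each stage, then, one group is chosen and switching within it is free. Equivalence along a single sequence $q_1\cdots q_k$ corresponds to $\mathcal G_i=\{\{q_i\}\}$. Allowing at most $k-1$ switches corresponds to $\mathcal G_i=\{\{1\},\dots,\{D\}\}$ for all $i$.

Starting from $\sX^0=\SPAN\{x_0\}$ and $\sY^k=\RR^n$, define the following subspaces for $1\le i\le k$ and $\Gamma\in\mathcal G_i$. Here invariant means invariant under all $A_q$ with $q\in\Gamma$.
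\begin{itemize}
\item $\sX_{i,\Gamma}$ is the smallest invariant subspace containing $\sX^{i-1}+\sum_{q\in\Gamma}\IM B_q$, and $\sX^i=\sum_{\Gamma\in\mathcal G_i}\sX_{i,\Gamma}$.
\item $\sY_{i,\Gamma}$ is the largest invariant subspace contained in $\sY^i\cap\bigcap_{q\in\Gamma}\ker C_q$, and $\sY^{i-1}=\bigcap_{\Gamma\in\mathcal G_i}\sY_{i,\Gamma}$.
\end{itemize}

\begin{Theorem}[Minimal order for a schedule]\label{thm:schedule}
Let $\Upsilon$ be the set of mode sequences of a schedule. For every LSS $\Sigma$, the least order of an $\Upsilon$-equivalent LSS is
\begin{equation}\label{eq:schedule}
[\sX^0:\sY^0]+\sum_{i=1}^k\max_{\Gamma\in\mathcal G_i}\Big([\sX_{i,\Gamma}:\sX^{i-1}+\sY_{i,\Gamma}]+[\sX^i:\sX_{i,\Gamma}+\sY^i]\Big).
\end{equation}
An $\Upsilon$-equivalent LSS of this order can be computed in time polynomial in $k$ and in the size of $\Sigma$. If each stage has one group, in particular for a single mode sequence, it can be taken to be a projection of $\Sigma$, and \eqref{eq:schedule} becomes
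\begin{equation}\label{eq:single}
[\sX^0:\sY^0]+\sum_{i=1}^k[\sX^i:\sX^{i-1}+\sY^{i-1}].
\end{equation}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:io}, the least order is $\nu(\Sigma,L_\Upsilon)$. Here $\mathcal L_\Upsilon$ is the union of the sets $\Gamma_1^*\cdots\Gamma_k^*$. Let $P$ have the layers
\[
\{-\infty\},\quad\{o\},\quad\{1\}\times\mathcal G_1,\quad\dots,\quad\{k\}\times\mathcal G_k,\quad\{+\infty\}.
\]
The groups of a stage are disjoint, so $P(q)=\{(i,\Gamma)\in P\mid q\in\Gamma\}$ is totally ordered. Define
\[
\delta_q(s)=\min\{t\in P(q)\cup\{+\infty\}\mid s\preceq t\},\qquad
\gamma_q(t)=\max\{s\in P(q)\cup\{-\infty\}\mid s\preceq t\}.
\]
Give the label $o$ to $0\in\JJ$, the label $\delta_q(o)$ to $(q,j)\in\JJ$, and the label $\gamma_q(+\infty)$ to $(q,i)\in\II$. Extend the labels by (L2). Property (L3) is immediate.

Call $s_1\preceq\dots\preceq s_l$ a \emph{placement} of a nonempty word $q_1\cdots q_l$ if $s_h\in P(q_h)$ for all $h$. A placement uses at most one group of each stage, so a nonempty word lies in $\mathcal L_\Upsilon$ exactly when it has a placement. By induction on the length, for $b\ne0$ the label $\ell(b)$ is the least last element of a placement of $\pi(b)$, or $+\infty$ if there is none. Likewise $\ell(a)$ is the greatest first element of a placement of $\pi(a)$, or $-\infty$ if there is none. Hence $\pi(ba)$ has a placement if and only if $\ell(b)\preceq\ell(a)$, and this is also true for $b=0$. This proves (L1).

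The column indices with label $\preceq(i,\Gamma)$ are exactly the words $bw$ with $w\in\Gamma^*$, where $b$ either has its label in an earlier layer or is a letter $(q,j)$ with $q\in\Gamma$. The row indices have the symmetric description. By induction over the stages, $\sR_{(i,\Gamma)}=\sX_{i,\Gamma}$ and $\sO_{(i,\Gamma)}=\sY_{i,\Gamma}$, and the layer $\{i\}\times\mathcal G_i$ contributes the $i$th summand of \eqref{eq:schedule} to \eqref{eq:main}. The layer $\{o\}$ contributes $[\sX^0:\sY^0]$. The first and last layers contribute nothing, since no column index has label $-\infty$ and no row index has label $+\infty$. Theorems~\ref{thm:main} and~\ref{thm:proj} and Corollary~\ref{cor:alg} complete the proof.
\end{proof}

\begin{Corollary}[Two modes]\label{cor:two}
Let $D=2$. For every nonempty $\Upsilon\subseteq Q^+$, the selection $L_\Upsilon$ is that of a schedule. Hence, for each fixed $\Upsilon$, a minimal $\Upsilon$-equivalent LSS can be computed in polynomial time, and its order is given by \eqref{eq:schedule}.
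\end{Corollary}

\begin{proof}
Merging equal adjacent letters does not change $\mathcal L_\Upsilon$, so we may assume that all sequences in $\Upsilon$ alternate. An alternating word is a factor of every longer alternating word. If the lengths are unbounded, then $\mathcal L_\Upsilon=Q^*$, which comes from one stage with the single group $Q$. Otherwise only the sequences of the greatest length $k$ matter. If there is one, we have a single mode sequence. If there are two, we have the constraint of at most $k-1$ switches.
\end{proof}

\section{Model reduction beyond layered selections}
\label{sec:beyond}

Nice selections need not be layered. For them, the two-sided theorem \cite[Theorem~8]{BPWL} assumes that the three numbers $\dim\sR_\beta$, $n-\dim\sO_\alpha$ and $\Rank H(\alpha,\beta)$ are equal. This assumption can be removed.

\begin{Theorem}[Two-sided matching without a rank condition]\label{thm:twosided}
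Let $\alpha$ be a nice row selection and $\beta$ a nice column selection. Every LSS $\Sigma$ has a projection of order
\[
r=\dim\sR_\beta+(n-\dim\sO_\alpha)-\Rank H(\alpha,\beta)
\]
which is an $L$-partial realization for $L=\beta\II\cup\JJ\alpha\cup\beta\alpha\cup\beta Q\alpha$.
\end{Theorem}

\begin{proof}
Let $K$ be a complement of $\sR_\beta\cap\sO_\alpha$ in $\sO_\alpha$. Then $K\cap\sR_\beta=\{0\}$, so $K$ has a complement $X\supseteq\sR_\beta$ in $\RR^n$, and $\dim X=r$. Let the columns of $V$ be a basis of $X$, and let $W$ be the left inverse of $V$ with kernel $K$. Then $VWx_b=x_b$ for $b\in\beta$, and $c_aVW=c_a$ for $a\in\alpha$. Since the selections are nice, induction on the length gives $\bar x_b=Wx_b$ for $b\in\JJ\cup\beta\cup\beta Q$, and $\bar c_a=c_aV$ for $a\in\II\cup\alpha$. For such indices $\bar M(ba)=c_aVWx_b$. This equals $M(ba)$ as soon as $b\in\beta$ or $a\in\alpha$.
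\end{proof}

When the three numbers are equal, $r$ is their common value, and it is minimal by Lemma~\ref{lem:lower}. In general we do not claim minimality. Unless P${}={}$NP, the next theorem rules out a polynomial algorithm for the minimum. It also rules out extending the algorithmic part of Theorem~\ref{thm:schedule} from one sequence to two, or that of Corollary~\ref{cor:two} from two modes to three.

\begin{Theorem}[Hardness]\label{thm:hard}
Given an integer $r$ and an LSS $\Sigma$ with rational entries and arbitrary $n,m,p$, deciding whether $\nu(\Sigma,L)\le r$ is $\exists\RR$-complete in each of the following cases.
\begin{enumerate}
\item $D=3$ and $L=L_\Upsilon$, where $\Upsilon=\{121212121,\ 32123\}$.
\item $D=4$ and $L=\beta\II$. Here the nice column selection $\beta$ consists of all $(1,j)w$ with $w\in\{1,2,4\}^{\le3}$, and all $(3,j)w$ with $w$ a prefix of one of the words $2\,1^l\,2\,3$, $1\le l\le8$.
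\end{enumerate}
\end{Theorem}

The proof is given in the Appendix.

\section{Examples}
\label{sec:examples}

The examples below are exact calculations with $m=p=1$. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones.

\begin{Example}[An unbounded gain]
Let $D=2$, $\upsilon=12$, $x_0=0$, and
\[
A_q=-q\operatorname{diag}(1,\dots,n),\qquad B_1=e_1,\quad B_2=\mathbf 1,\qquad C_1=\mathbf 1^\T,\quad C_2=e_1^\T .
\]
The pair $(A_2,B_2)$ is controllable and the pair $(C_1,A_1)$ is observable. So the nice selections attached to $\upsilon$ in \cite[Theorem~9]{BPWL} have $\sR_\beta=\RR^n$ and $\sO_\alpha=\{0\}$, and all three projections of \cite{BPWL} have order $n$. On the other hand, $\sX^1=\SPAN\{e_1\}$, $\sX^2=\RR^n$, $\sY^0=\{0\}$ and $\sY^1=\ker e_1^\T$. Formula \eqref{eq:single} gives the minimal order $0+1+0=1$.
\end{Example}

\begin{Example}[Projections do not always suffice]
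Let $n=D$, $x_0=0$, $A_q=0$, $B_q=e_q$ and $C_q=e_q^\T$. If no switch is allowed, \eqref{eq:schedule} gives the order $1$. An equivalent projection must satisfy $(VW)_{qq}=\bar C_q\bar B_q=1$ for all $q$, so its order is $\operatorname{tr}(WV)=\operatorname{tr}(VW)=D$. Thus Theorem~\ref{thm:proj} does not extend to all layered selections.

For the same LSS and the sequence $12\cdots D$, we have $\sX^i=\sY^i=\SPAN\{e_1,\dots,e_i\}$. At each stage only one dimension is both reachable and observable, since $[\sX^i:\sY^{i-1}]=1$. Yet \eqref{eq:single} gives the order $D$. The minimal order of an LSS is therefore not the largest of the stagewise dimensions used in \cite{HT}.
\end{Example}

\begin{Example}[First-order moments]
The second numerical example of \cite{BPWL} has $n=12$ and $D=2$, and a $1$-partial realization of order $9$ is computed there. In this setting $H_{1,0}$ has three columns and $H_{0,1}$ has two rows. By Corollary~\ref{cor:N}, the same parameters are matched by a projection of order at most $5-\Rank H_{0,0}$. This bound is $3$ when $H_{0,0}$ has full rank. The comparison concerns the matched parameters only, and says nothing about the simulation error of either model.
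\end{Example}

\section{Conclusion}

For layered selections, the minimal order of a moment matching LSS is given by \eqref{eq:main}, and a minimal model can be computed in polynomial time. This settles exact reduction, with arbitrary dwell times, along one mode sequence, under a bound on the number of switches, and under any set of mode sequences of a two-mode system. With three modes and two sequences the multivariable problem is already $\exists\RR$-complete. The constructions rely on exact rank decisions. We have not studied their numerical conditioning, the preservation of stability, or the error outside the selected behavior.

\appendices

\section{Proof of Theorem~\ref{thm:hard}}

\emph{i) Membership in $\exists\RR$.}
We may assume $0\le r<n$. By adding zero rows and columns, we may look for $\bar\Sigma$ of order exactly $r$. In case~1), the Cayley--Hamilton theorem applied to $\operatorname{diag}(A_q,\bar A_q)$ shows that it suffices to match the products \eqref{eq:taylor} with all exponents below $n+r$. There are polynomially many, since $k\le9$. In case~2) the selection itself has polynomial size. With auxiliary variables for the partial products, the conditions form a system of polynomial equations of polynomial size.

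\emph{ii) Eight matrix equations.}
Deciding whether a system of quadratic equations with rational coefficients has a real solution is $\exists\RR$-complete \cite{SS}. Replace each mixed product $z_iz_j$ by $(z_{ij}^2-z_i^2-z_j^2)/2$, with a new variable $z_{ij}$ and the new equation $z_{ij}=z_i+z_j$. After adding unused variables or trivial equations, the system reads
\begin{equation}\label{eq:quad}
Fz+F'z^{\circ2}=f,\qquad F,F'\in\mathbb Q^{\kappa\times\kappa},\quad f\in\mathbb Q^\kappa,
\end{equation}
where $z^{\circ2}$ is the entrywise square of $z\in\RR^\kappa$. Let $\Delta=\operatorname{diag}(1,\dots,\kappa)$ and $\Xi=\mathbf 1\mathbf 1^\T$. Consider the following equations in $\kappa\times\kappa$ matrices $S_1,S_2,T_1,\dots,T_4$:
\begin{gather*}
S_1T_1=I,\qquad S_1\Delta T_1=\Delta,\qquad S_1\Xi T_1=\Xi,\\
S_1T_2-S_2T_1=0,\qquad S_1\Delta T_2-S_2\Delta T_1=0,\\
S_1T_3-S_2\Xi T_1=0,\qquad S_1T_4-S_2T_3=0,\qquad S_1(FT_3+F'T_4)=f\mathbf 1^\T .
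\end{gather*}
The first line says that $S_1=T_1^{-1}$ and that $T_1$ commutes with $\Delta$ and $\Xi$. So $T_1=\lambda I$ with $\lambda\ne0$. Multiplying each $S_i$ by $\lambda$ and dividing each $T_i$ by $\lambda$, we may assume $S_1=T_1=I$. The second line then says that $S_2=T_2=\operatorname{diag}(z)$ for some $z$. The third says that $T_3=z\mathbf 1^\T$, $T_4=z^{\circ2}\mathbf 1^\T$, and that $z$ solves \eqref{eq:quad}.

Put $S=\begin{bmatrix}S_1&S_2\end{bmatrix}$ and stack $T_1,\dots,T_4$ into $T$. We have found rational matrices $\Theta_l$ of size $2\kappa\times4\kappa$ and $E_l$ of size $\kappa\times\kappa$ such that \eqref{eq:quad} is solvable if and only if
\begin{equation}\label{eq:ST}
S\Theta_lT=E_l\qquad(l=1,\dots,8)
\end{equation}
has a real solution.

\emph{iii) Encoding by two modes.}
On $Z=(\RR^{4\kappa})^8\times\RR^{2\kappa}$ define
\[
G_1(z_1,\dots,z_9)=\Big(0,z_1,\dots,z_7,\sum_{l=1}^8\Theta_lz_l\Big),\qquad
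G_2(z_1,\dots,z_9)=(z_1,0,\dots,0,z_9).
\]
Let $\iota$ be the inclusion of the first factor and $\rho$ the projection onto the last. For $1\le l\le8$ and $w\in\{1,2\}^*$, direct calculation gives
\begin{equation}\label{eq:G}
G_2^2=G_2,\qquad G_2G_1^lG_2=\rho^\T\Theta_l\iota^\T,\qquad
\rho G_w\iota=\begin{cases}\Theta_h&\text{if }w\in2^*1^h2^*,\ 1\le h\le8,\\0&\text{otherwise.}\end{cases}
\end{equation}
Define $G'_1,G'_2,\iota',\rho'$ on $Z'=(\RR^\kappa)^9$ in the same way, with $E_l$ in place of $\Theta_l$. By \eqref{eq:G}, a solution of \eqref{eq:ST} satisfies
\begin{equation}\label{eq:all}
S\rho G_w\iota T=\rho'G'_w\iota'\qquad(w\in\{1,2\}^*).
\end{equation}
Take $m=p=\dim Z$ and identify the input and output spaces with $Z$. Let $\Omega$ consist of the first $\kappa$ columns of $I_m$. In both constructions below $x_0=0$, and every system matrix not specified is zero. Both can be written down in polynomial time.

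\emph{iv) Case 1).}
For $\zeta=(\zeta_1,\dots,\zeta_5)\in Z^5$, put
\begin{align*}
\hat A_1\zeta&=(0,0,\zeta_2+G_1\zeta_3,\zeta_3,0), & \hat B_1u&=(u,0,0,0,0),\\
\hat A_2\zeta&=(0,\zeta_1,G_2\zeta_3,0,\zeta_4), & \hat C_1\zeta&=\zeta_5 .
\end{align*}
Let $\Sigma$ have the state space $Z^5\times Z'$, with $A_q=\operatorname{diag}(\hat A_q,G'_q)$ for $q=1,2$, and
\[
B_1=\begin{bmatrix}\hat B_1\\0\end{bmatrix},\qquad B_3=\begin{bmatrix}0\\\iota'\Omega^\T\end{bmatrix},\qquad
C_1=\begin{bmatrix}\hat C_1&0\end{bmatrix},\qquad C_3=\begin{bmatrix}0&\Omega\rho'\end{bmatrix}.
\]
Let $r=5m$. We show that $\nu(\Sigma,L_\Upsilon)\le r$ if and only if \eqref{eq:ST} is solvable.

Given a solution, define $\bar\Sigma$ on $Z^5$ by $\hat A_1,\hat A_2,\hat B_1,\hat C_1$ and
\[
\bar B_3u=(0,0,\iota T\Omega^\T u,0,0),\qquad \bar C_3\zeta=\Omega S\rho\,\zeta_3 .
\]
We must compare $C_qA_wB_{q'}$ and $\bar C_q\bar A_w\bar B_{q'}$ for $q'wq\in\mathcal L_\Upsilon$. Both vanish unless $w\in\{1,2\}^*$ and $q,q'\in\{1,3\}$. Four cases remain.
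\begin{itemize}
\item For $q=q'=1$ they agree by construction.
\item For $q=q'=3$ they agree by \eqref{eq:all}, because $\hat A_w$ is block triangular with third diagonal block $G_w$.
\item For $q'=3$ and $q=1$ we have $w\in2^*1^*$. The parameter of $\Sigma$ is zero. So is that of $\bar\Sigma$, because $\hat C_1\hat A_1=0$ and $\hat A_2$ maps the third factor into itself.
\item For $q'=1$ and $q=3$ we have $w\in1^*2^*$. Both parameters are again zero, because $\hat A_1\hat B_1=0$ and $\hat A_2^h\hat B_1$ has zero third block for all $h$.
\end{itemize}

Conversely, let $\bar\Sigma$ be an $L_\Upsilon$-partial realization of order at most $r$. Let $R$ have the block columns $\hat A_w\hat B_1$, where $w$ runs over the five prefixes of $2112$. Let $O$ have the block rows $\hat C_1\hat A_v$, where $v$ runs over the five suffixes. The block columns send $u$ to
\[
(u,0,0,0,0),\quad(0,u,0,0,0),\quad(0,0,u,0,0),\quad(0,0,G_1u,u,0),\quad(0,0,G_2G_1u,0,u),
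\]
and the block rows send $\zeta$ to $\zeta_5$, $\zeta_4$, $\zeta_3$, $\zeta_2+G_1\zeta_3$ and $\zeta_1+G_1G_2\zeta_3$. So $R$ and $O$ are invertible $r\times r$ matrices. All these $w$ and $v$ lie in $2^*1^*2^*$. Hence $1wv1$ and $1wqv1$, for $q=1,2$, lie in $\mathcal L_{\{121212121\}}$. The corresponding matrices of $\bar\Sigma$ therefore satisfy
\begin{equation}\label{eq:rigid}
\bar O\bar R=OR,\qquad \bar O\bar A_q\bar R=O\hat A_qR\qquad(q=1,2).
\end{equation}
It follows that $\bar\Sigma$ has order $r$ and that $\bar R$ is invertible. After a change of coordinates $\bar R=R$, and then $\bar O=O$ and $\bar A_q=\hat A_q$ for $q=1,2$.

The only nonzero block of $\hat A_2^2$ is its third diagonal block $G_2$. By \eqref{eq:G}, the only possibly nonzero block of $\hat A_2^2\hat A_1^l\hat A_2^2$ is $\rho^\T\Theta_l\iota^\T$, in the same position. Let $B^\circ$ and $C^\circ$ be the third blocks of $\bar B_3$ and $\bar C_3$. The word $3\,22\,1^l\,22\,3$ lies in $\mathcal L_{\{32123\}}$, so
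\[
C^\circ\rho^\T\Theta_l\iota^\T B^\circ=\Omega E_l\Omega^\T\qquad(l=1,\dots,8).
\]
Thus $S=\Omega^\T C^\circ\rho^\T$ and $T=\iota^\T B^\circ\Omega$ solve \eqref{eq:ST}.

\emph{v) Case 2).}
Let $r=2m$. For $\zeta=(\zeta_1,\zeta_2,\zeta')\in Z^2\times Z'$, define $\Sigma$ by
\begin{gather*}
A_q\zeta=(G_q\zeta_1,0,G'_q\zeta')\quad(q=1,2),\qquad A_3\zeta=(0,\Omega\rho'\zeta',0),\qquad A_4\zeta=(0,\zeta_1,0),\\
B_1u=(u,0,0),\qquad B_3u=(0,0,\iota'\Omega^\T u),\qquad C_1\zeta=\zeta_2 .
\end{gather*}
Given a solution of \eqref{eq:ST}, delete the component $\zeta'$ and put $\bar B_3u=(\iota T\Omega^\T u,0)$ and $\bar A_3(\zeta_1,\zeta_2)=(0,\Omega S\rho\,\zeta_1)$. The parameters that belong to the indices $(1,j)w\in\beta$ do not change. Those that belong to $(3,j)w\in\beta$ vanish in both systems if $w$ does not contain $3$, and they agree by \eqref{eq:all} if it does. So $\nu(\Sigma,\beta\II)\le r$.

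Conversely, let $\bar\Sigma$ be a $\beta\II$-partial realization of order at most $r$. Let hats now denote the parts of $A_1,A_2,A_4,B_1,C_1$ on $Z^2$, and form $R$ and $O$ as in iv) with $w,v\in\{\varepsilon,4\}$. They are invertible, and \eqref{eq:rigid} holds because $wv$ and $wqv$ lie in $\{1,2,4\}^{\le3}$. So we may assume $\bar A_q=\operatorname{diag}(G_q,0)$ for $q=1,2$. Let $B^\circ$ and $C^\circ$ be the first blocks of $\bar B_3$ and $\bar C_1\bar A_3$. Matching on the words $2\,1^l\,2\,3$ gives $C^\circ\rho^\T\Theta_l\iota^\T B^\circ=\Omega E_l\Omega^\T$, and \eqref{eq:ST} is solvable as before. \hfill$\square$

\end{document}
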